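# Limits of Model Selection for Topic Models via Low-Order Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of topics $K$ in *latent Dirichlet allocation* can be read from the second-order moment as long as $K$ does not exceed the vocabulary size $V$. When the topics come from a known prior, moments still carry information about $K$ after their rank has saturated. We determine, up to logarithmic factors, how far this information goes. Documents of $L$ words identify $K$ exactly up to about $V^{L-1}/L!$ topics. Beyond $V^{L-1}\operatorname{polylog}V$ topics, corpora with $K$ and $K+1$ topics are within total variation distance $O(V^{L/2}/K)$, however many documents they contain. Any valid upper and lower bounds on $K$ must then differ by order $K/V^{L/2}$, and this order is attained. The same threshold holds for the moments of *Gaussian mixture models*.

## 1 Introduction

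Latent Dirichlet allocation (LDA) [BNJ03] describes a corpus through $K$ distributions on a vocabulary of $V$ words. Low-order word co-occurrences are explicit functions of these distributions, which is the basis of spectral learning algorithms [AGH+14].

Cheng, He and Liu [CHL15] used this structure to select $K$ when the topics are drawn from a symmetric Dirichlet prior. They bound $K$ from below by thresholding the singular values of the second-order moment, and from above by comparing its largest singular value with what the prior predicts. The first method stops at $K=V$, where the rank saturates. The second has no obvious limit, because the distribution of the moment keeps changing with $K$. One may therefore ask how many topics the best use of the prior can count, from the second moment or from moments of any fixed order.

Other guarantees for topic models do not answer this question. They estimate a rank [Gut13], assume anchor words [BBW20], or study the identifiability of fixed topics [DCTN25, NH26]. The closest result is due to Eldan [Eld15]. He proved that Gaussian Wishart matrices of size $V$ with $K$ and $K+1$ degrees of freedom are indistinguishable when $K\gg V$. His proof uses the explicit Wishart density, which is unavailable for Dirichlet vectors and for tensors.

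A central limit theorem could replace the density, but only for much larger $K$. For matrices, Gaussian approximation requires $K\gg V^3$ [BDER16, BG18]. For tensors of order $L$, [Mik20] obtains it for $K\gg V^{2L-1}$, and [DK26] sharpens this for Gaussian vectors. As far as we know, no such theorem applies with fewer than $V^L$ summands.

We show that the limit is $V^{L-1}$, up to logarithmic factors. Our contributions are as follows.

1. We prove that $K$ and $K+1$ topics cannot be distinguished from documents of length $L$ once $K\ge V^{L-1}\operatorname{polylog}V$. A classical dimension count gives exact recovery up to order $V^{L-1}$. In particular, no use of the prior extends exact selection from the true second-order moment more than a polylogarithmic factor past $K=V$.
2. Above the threshold, we determine the smallest possible gap between upper and lower bounds on $K$, up to a constant factor.
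3. We show that a random moment tensor satisfies Gaussian-type derivative bounds up to order $V$ throughout this range, including where it is far from Gaussian.
4. We extend the result to Gaussian mixtures, which gives a version of Eldan's theorem for every tensor order.

Section 2 states and proves the results for LDA. Section 3 treats Gaussian mixtures and discusses limitations. The estimates on the Dirichlet distribution are in Appendix A.

## 2 Limits on Counting the Topics in LDA

### 2.1 Notation and Problem Formulation

We use the symmetric model of [CHL15].

1. Draw topics $\mu_1,\dots,\mu_K$ independently from $\mathrm{Dir}(\beta,\dots,\beta)$ on $V$ words.
2. For each of $D$ documents, draw $\mathbf h\sim\mathrm{Dir}(\alpha_0/K,\dots,\alpha_0/K)$, and then draw $L$ words independently from $\sum_k\mathbf h_k\mu_k$.

The selection procedure knows $\beta$ and the total concentration $\alpha_0$, which [CHL15] needs in order to form its empirical moment. Our bounds are uniform in $\alpha_0$. In particular, they cover $\alpha_0\asymp K$, the scaling used there.

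| Notation | Definition |
|---|---|
| $\mathbf m_j$ | Topic moment $K^{-1}\sum_k\mu_k^{\otimes j}$ |
| $x_k$, $x$ | Rescaled topic $V\mu_k$, and a generic copy of it |
| $H$ | The hyperplane $\{z\in\mathbb R^V:\sum_v z_v=V\}$ |
| $\mathcal P$ | Polynomials $P$ on $H$ of degree at most $L$ with $\mathbb EP(x)=0$ |
| $n$ | $\dim\mathcal P=\binom{V+L-1}{L}-1\sim V^L/L!$ |
| $\phi:H\to\mathbb R^n$ | An orthonormal basis of $\mathcal P$, so $\mathbb E\phi(x)\phi(x)^\top=I$ |
| $S_K$, $T_K$ | $\sum_{k\le K}\phi(x_k)$, and $S_K/K$ |

Every polynomial of degree at most $L$ on $H$ is the restriction of a homogeneous polynomial of degree $L$. Hence $T_K$ and $\mathbf m_L$ are affine functions of each other, by maps that do not depend on $K$. The true second-order moment of [CHL15] is $\mathbf M_2=\mathbf m_2/(\alpha_0+1)$.

Write $(a)_j=a(a+1)\cdots(a+j-1)$. Given the topics, the probability tensor of a document is

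$$
\frac1{(\alpha_0)_L}\sum_{\pi}\ \bigotimes_{b\in\pi}\alpha_0\,(|b|-1)!\;\mathbf m_{|b|},\tag{1}
$$

where $\pi$ ranges over the partitions of the $L$ positions (see [DCTN25]). This follows from $\mathbb E\prod_k\mathbf h_k^{j_k}=\prod_k(\alpha_0/K)_{j_k}/(\alpha_0)_L$ and the expansion of $(a)_j$ as $\sum_\pi\prod_{b\in\pi}a(|b|-1)!$ over the partitions of $j$ points.

Thus the corpus is generated from $T_K$ by a rule that does not depend on $K$. Conversely, applying (1) to the first $1,2,\dots,L$ words expresses $T_K$ as a polynomial in the document probabilities. The plug-in estimate therefore satisfies $\hat T-T_K=O_P(D^{-1/2})$.

Let $\mathbb P_K$ be the law of the corpus with the topics integrated out. For $D=\infty$, let it be the law of $T_K$.

**Theorem 2.1.** *Fix $L\ge2$ and $\beta>0$. There is $V_0$ such that the following holds for all $V\ge V_0$ and $\alpha_0>0$.*

*(1) There is an estimator with $\mathbb P_K(\hat K=K)\to1$ as $D\to\infty$, for every $K\le n/(V-1)$.*

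*(2) If $K\ge V^{L-1}(\log V)^{21L^2}$, then for every $D\le\infty$,*

$$
\mathrm{TV}(\mathbb P_K,\mathbb P_{K+1})\le\frac{2\sqrt n}{K}.
$$

Since $\sqrt n\le V^{L/2}\le V^{L-1}$, this distance tends to zero as $V\to\infty$.

### 2.2 Solution Outline

Part (1) is a parameter count. For part (2) we must compare $S_K$ with $S_K+\phi(x)$. The new term has length about $V^{L/2}$, while $S_K$ has standard deviation $\sqrt K$ in every direction. When $K\ll V^L$, an observer who knew $x$ would notice it. It is hidden only after averaging over $x$, and we need a Taylor expansion of order about $V$ to see the cancellation. Section 2.3 bounds derivatives of that order, and Section 2.4 sums the expansion.

Put $\lambda=\log K$. In the rest of this subsection and in Sections 2.3 and 2.4, we assume $V\ge V_0$ and

$$
K\ge V^{L-1}\lambda^{20L^2}.\tag{2}
$$

This follows from the hypothesis of Theorem 2.1(2), because $K/(\log K)^{20L^2}$ is increasing for large $K$. It implies $V\le K$ and $\sqrt n\le V^{L/2}\le K\lambda^{-20L^2}$. Constants $c,C>0$ depend only on $L$ and $\beta$, and $V_0$ is taken large in terms of them.

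We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Gradients of functions on $H$ are taken along $H$. A *test function* is a smooth $F:\mathbb R^n\to[-1,1]$ each of whose derivatives is bounded. The supremum of $|\mathbb EF(X)-\mathbb EF(Y)|$ over test functions is $2\,\mathrm{TV}(X,Y)$.

The prior enters only through the next lemma, which is proved in Appendix A.

**Lemma 2.2.** *There is an event $\mathcal E$, determined by $x$, with $\Pr(\mathcal E^c)\le K^{-20}$ and $|x|\le\lambda\sqrt V$ on $\mathcal E$, that has the following properties. Here $P$ is any element of $\mathcal P$ with $\|P(x)\|_2=1$.*

*(a) If $\rho\ge\sqrt V$, $z\in H$ and $|z|\le\rho$, then*

$$|P(z)|\le C\rho^L,\qquad|\nabla P(z)|\le C\rho^{L-1},\qquad\|\nabla^2P(z)\|\le C\rho^{L-2}.$$

*(b) We have $\|P(x)\|_4\le C$, and $\|P(x)1_{\mathcal E}\|_q\le C\lambda^{2L}q^{L/2}$ for all $q\ge2$.*

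*(c) One can couple $x$ with a standard Gaussian vector $y$ of dimension at most $V$ and a pair $(z,B)$ independent of $y$, where $z\in H$ and the columns of $B$ are parallel to $H$. The coupling does not depend on $P$. It satisfies $\Pr(x\ne z+By)\le K^{-20}$, $\|B\|\le3\lambda$ on $\mathcal E$, and*

$$\lambda^{-2L-2}\le\mathbb E\big[|B^\top\nabla P(x)|^21_{\mathcal E}\big]\le L.$$

*(d) We have $\operatorname{Var}|\phi(x)|^2\le C\lambda^{4L}V^{2L-1}$.*

These polynomials $P$ are exactly the inner products of $\phi$ with unit vectors. Hence (a) also bounds $|\phi|$ and the operator norms of the first two derivatives of $\phi$.

### 2.3 Smoothness of $S_K$

**Theorem 2.3.** *Let $R=\lceil V\lambda\rceil$ and $\Lambda=\lambda^{4L+6}$. There is a random vector $Z$ with $\mathrm{TV}(Z,S_K)\le K^{-6}$ such that every test function satisfies*

$$
|\mathbb E\nabla^rF(Z)|\le(\Lambda r/K)^{r/2},\qquad1\le r\le R.\tag{3}
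$$

*Proof.* We replace $S_K$ by a polynomial in Gaussian variables and construct a polynomial right inverse of its Jacobian. Lemma 2.4 below then gives (3).

**Step 1: the Jacobian is well conditioned.** Apply Lemma 2.2(c) independently to each topic. Put $\omega=(z_k,B_k)_{k\le K}$ and $y=(y_1,\dots,y_K)\in\mathbb R^N$, where $N\le KV\le K^2$. For fixed $\omega$, define

$$
\tilde S(y)=\sum_k\phi(z_k+B_ky_k).
$$

Let $J(y)$ be its $n\times N$ Jacobian, and let $\Gamma=JJ^\top$. Set $a=K\lambda^{-2L-2}/8$ and $\bar a=8LK$.

We use the matrix Chernoff bound [Tro12] in the following form. Suppose $W_k\succeq0$ are independent $n\times n$ matrices with $\|W_k\|\le w$ and $s_1I\preceq\sum\mathbb EW_k\preceq s_2I$. Then $\frac12s_1I\preceq\sum W_k\preceq2s_2I$, except with probability $2ne^{-s_1/(8w)}$.

Take

$$W_k=1_{\mathcal E_k}\nabla\phi(x_k)B_kB_k^\top\nabla\phi(x_k)^\top.$$

Lemma 2.2 allows $s_1=8a$, $s_2=\bar a/8$ and $w=C\lambda^{2L}V^{L-1}$. By (2), the failure probability is at most $K^{-19}$.

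We have $\Gamma=\sum W_k$ whenever all $\mathcal E_k$ hold and all couplings succeed. So, with probability at least $1-3K^{-19}$, we have $\max_k\|B_k\|\le3\lambda$ and $y$ lies in

$$
\mathcal G_\omega=\Big\{y:\ \max_k|z_k+B_ky_k|\le\lambda\sqrt V,\quad4aI\preceq\Gamma(y)\preceq\tfrac14\bar aI\Big\}.
$$

Call $\omega$ *good* if $\max_k\|B_k\|\le3\lambda$ and $\mathcal G_\omega$ has Gaussian measure at least $1/2$. By Markov's inequality, $\omega$ is good with probability at least $1-6K^{-19}$. Fix a good $\omega$.

**Step 2: the failure probability is exponentially small.** Define

$$
\epsilon=K^{-10},\qquad j_0=\Big\lceil\frac{\bar a}{a}\log\frac{\sqrt a}{\epsilon}\Big\rceil,\qquad d=2Lj_0,\qquad t=\sqrt{36dR+8\log n}.
$$

Then $d\le C\lambda^{2L+3}$ and $t\le C\lambda^{L+2}\sqrt V$.

If $\operatorname{dist}(y,\mathcal G_\omega)\le t+1$, every $z_k+B_ky_k$ has norm at most $\rho=C\lambda^{L+3}\sqrt V$. At such a point, Lemma 2.2(a) gives, for every unit vector $v=(v_1,\dots,v_K)$,

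$$
\|\partial_vJ\|\le\Big(\sum_kC\rho^{2L-4}\|B_k\|^4|v_k|^2\Big)^{1/2}\le\ell:=C\lambda^2\rho^{L-2}.
$$

By (2),

$$\ell(t+1)\le C\lambda^{L^2+2L-2}V^{(L-1)/2}\le\sqrt a.$$

The singular values of $J$ therefore move by at most $\sqrt a$ along the segment from $y$ to its nearest point in $\mathcal G_\omega$. Hence

$$
aI\preceq\Gamma(y)\preceq\bar aI\qquad\text{whenever }\operatorname{dist}(y,\mathcal G_\omega)\le t+1.\tag{4}
$$

Since $\mathcal G_\omega$ has measure at least $1/2$, Gaussian isoperimetry [Led01] gives

$$
\Pr\big(\operatorname{dist}(y,\mathcal G_\omega)>t\big)\le e^{-t^2/2}=n^{-4}e^{-18dR}.\tag{5}
$$

**Step 3: a polynomial right inverse.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. The map $(y,g)\mapsto\tilde S(y)+\epsilon g$ has Jacobian $[J,\ \epsilon I]$. Put $\Theta=I-\Gamma/\bar a$ and

$$
U=\begin{pmatrix}\bar a^{-1}J^\top\sum_{j=0}^{j_0-1}\Theta^j\\[2pt]\epsilon^{-1}\Theta^{j_0}\end{pmatrix}.
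$$

The entries of $U$ are polynomials of degree less than $d$. At every point,

$$[J,\ \epsilon I]\,U=(I-\Theta^{j_0})+\Theta^{j_0}=I.$$

Where (4) holds, write $J^+=J^\top\Gamma^{-1}$. The upper block of $U$ equals $J^+(I-\Theta^{j_0})$ and has norm at most $a^{-1/2}$. The lower block has norm at most $\epsilon^{-1}e^{-j_0a/\bar a}\le a^{-1/2}$.

By (5), Lemma 2.4 applies with $b^2=2/a$. Since $8d/a\le\Lambda/K$, the vector $\tilde S+\epsilon g$ satisfies (3).

**Step 4: the added noise is harmless.** Let

$$\chi(y)=\min\big\{1,(t+1-\operatorname{dist}(y,\mathcal G_\omega))_+\big\}.$$

For $h\in\mathbb R^n$, consider the vector field $w=\chi J^+h$, extended by zero. On the support of $\chi$, writing $\dot J=\partial_vJ$ for a unit vector $v$,

$$
\partial_vJ^+=\dot J^\top\Gamma^{-1}-J^+\dot JJ^+-J^+J\dot J^\top\Gamma^{-1}.
$$

This has norm at most $3\ell/a\le3$. Thus $|w|\le|h|$, and $w$ is $4|h|$-Lipschitz. Gaussian integration by parts gives

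$$
\Big|\frac{\mathrm d}{\mathrm ds}\mathbb E\big[\chi F(\tilde S+sh)\big]\Big|
=\big|\mathbb E\big[F(\tilde S+sh)(y\cdot w-\operatorname{div}w)\big]\big|\le5N|h|.
$$

Integrate over $s\in[0,1]$, remove $\chi$ using (5), and average over $h=\epsilon g$. We obtain

$$|\mathbb EF(\tilde S+\epsilon g)-\mathbb EF(\tilde S)|\le5K^{-7}+2K^{-18}.$$

Finally, let $Z$ be $\tilde S+\epsilon g$ with $\omega$ conditioned to be good. The bound (3) survives averaging over $\omega$, and

$$\mathrm{TV}(Z,S_K)\le3K^{-7}+6K^{-19}+K^{-19}\le K^{-6}.\qquad\square$$

The next lemma iterates Malliavin's integration by parts. Because the inverse is a polynomial, we can track its degree and need not estimate its derivatives.

**Lemma 2.4.** *Let $y$ be a standard Gaussian vector and $S$ a polynomial map into $\mathbb R^n$. Suppose the Jacobian of $S$ has a right inverse $U$ whose entries are polynomials of degree less than $d$, and that*

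$$\Pr(\|U(y)\|>b)\le p:=n^{-4}e^{-18dR}.$$

*Then $|\mathbb E\nabla^rF(S(y))|\le(4b^2dr)^{r/2}$ for all test functions $F$ and all $1\le r\le R$.*

*Proof.* We use two standard facts about Gaussian polynomials [Nua06].

- A vector-valued polynomial $A$ of degree at most $j$ satisfies $\|A\|_q\le(q-1)^{j/2}\|A\|_2$ for $q\ge2$.
- Let $\nabla^*w=y\cdot w-\operatorname{div}w$ be the adjoint of the gradient. If $w$ has degree less than $j$, then $\nabla^*w$ has degree at most $j$ and $\|\nabla^*w\|_2\le\sqrt j\,\|w\|_2$.

Splitting according to whether $\|U\|\le b$ gives

$$\|U\|_2\le b\sqrt n+p^{1/4}3^{d/2}\|U\|_2,$$

and so $\|U\|_2\le2b\sqrt n$. Let $A$ be a polynomial matrix with $n$ rows and degree at most $dR$. The same splitting and Hölder's inequality give

$$
\|UA\|_2\le b\|A\|_2+p^{1/8}\|U\|_8\|A\|_4
\le b\|A\|_2\big(1+2\sqrt n\,p^{1/8}7^{d/2}3^{dR/2}\big)\le2b\|A\|_2.\tag{6}
$$

Let $A_0$ be a constant tensor of order $r$ with $|A_0|=1$. Define $A_j=\nabla^*(UA_{j-1})$, where $U$ and $\nabla^*$ act on the first index. Then $A_j$ is a tensor of order $r-j$ and degree at most $jd$. By (6),

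$$\|A_j\|_2\le2b\sqrt{jd}\,\|A_{j-1}\|_2.$$

Since $U$ is a right inverse, the chain rule gives $u\cdot\nabla G(S)=(Uu)\cdot\nabla_y(G\circ S)$ for every smooth $G$ and every vector $u$. Integrating by parts $r$ times,

$$
\langle A_0,\mathbb E\nabla^rF(S)\rangle=\mathbb E\langle A_1,\nabla^{r-1}F(S)\rangle=\dots=\mathbb E[A_rF(S)].
$$

The last expression is at most $\|A_r\|_2\le(2b)^r\sqrt{d^rr!}$ in absolute value. $\square$

### 2.4 Effect of One More Topic

**Theorem 2.5.** *Under (2), $\mathrm{TV}(T_K,T_{K+1})\le2\sqrt n/K$.*

*Proof.* Let $\varphi,\varphi'$ be copies of $\phi(x)$, independent of each other and of $S_K$ and $Z$. For a test function $F$, put $f(h)=\mathbb EF(Z+h)$. Lemma 2.6 below shows that each of

$$
2\,\mathbb E[f(\varphi)-f(0)],\qquad\mathbb E[\varphi\cdot\nabla f(\varphi)],\qquad\mathbb E[(\varphi\cdot\varphi')f(\varphi+\varphi')]\tag{7}
$$

is within $\theta=\sqrt n/(100K)$ of the Laplacian $\Delta f(0)$. The first quantity measures the effect of adding a topic, and the second measures the effect of rescaling. The third can be bounded directly.

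**Step 1: the third quantity.** Let $Q=\sum_{k\ne l}\phi(x_k)\cdot\phi(x_l)$, summed over $K+2$ topics. Terms from different unordered pairs are uncorrelated, so $\mathbb EQ^2=2(K+2)(K+1)n$. By exchangeability,

$$
\big|\mathbb E[(\varphi\cdot\varphi')F(S_K+\varphi+\varphi')]\big|
=\frac{|\mathbb E[QF(S_{K+2})]|}{(K+2)(K+1)}\le\frac{\sqrt{2n}}K.
$$

Replacing $S_K$ by $Z$ costs at most $2\sqrt nK^{-6}\le\theta$. Hence, for every test function, all three quantities in (7) have absolute value at most

$$\sqrt{2n}/K+3\theta\le1.45\sqrt n/K.$$

**Step 2: adding a topic.** The bound on the first quantity gives

$$
|\mathbb EF(S_{K+1})-\mathbb EF(S_K)|\le0.725\sqrt n/K+4K^{-6}\le\sqrt n/K.
$$

**Step 3: rescaling.** Suppose for now that $|\nabla F|\le K^3$. For $s\ge0$, the test function $F_s(u)=F(e^{-s}u)$ obeys the same bound. By exchangeability,

$$
-\frac{\mathrm d}{\mathrm ds}\mathbb EF_s(S_{K+1})=(K+1)\,\mathbb E[\varphi\cdot\nabla F_s(S_K+\varphi)].
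$$

Replacing $S_K$ by $Z$ in the last expectation costs at most $2\sqrt nK^{-3}\le\theta$, and produces the second quantity in (7) for $F_s$. Integrate over $0\le s\le\log(1+1/K)$. Since $KT_{K+1}=\frac K{K+1}S_{K+1}$, we get

$$
|\mathbb EF(KT_{K+1})-\mathbb EF(S_{K+1})|\le2\sqrt n/K.
$$

**Step 4: general test functions.** Theorem 2.3 with $r=1$ gives

$$|\mathbb EF(S_K+h)-\mathbb EF(S_K)|\le4K^{-6}+|h|.$$

The same holds for $S_{K+1}$, by conditioning on the last topic. It therefore holds for $KT_{K+1}$ with $2|h|$ in place of $|h|$.

Replace $F$ by $\bar F(u)=\mathbb EF(u+K^{-3}g)$, where $g$ is standard Gaussian. Then $|\nabla\bar F|\le K^3$, and the expectations at $KT_K=S_K$ and at $KT_{K+1}$ change by at most $4K^{-2}$ in total. Steps 2 and 3, applied to $\bar F$, give

$$|\mathbb EF(KT_{K+1})-\mathbb EF(KT_K)|\le3\sqrt n/K+4K^{-2}\le4\sqrt n/K.\qquad\square$$

The proof of the remaining lemma reduces each Taylor coefficient to the overlap of two independent topics. This device comes from second-moment and low-degree calculations for spiked Gaussian tensors [KWB19]. Theorem 2.3 takes the place of the Gaussian noise.

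**Lemma 2.6.** *Each quantity in (7) differs from $\Delta f(0)$ by at most $\sqrt n/(100K)$.*

*Proof.* Translates of $F$ are test functions, so (3) bounds $|\nabla^rf(h)|$ at every $h$. In particular, these derivatives are at most $1$ for $r\le2$.

**Truncation.** Put $\xi=\varphi1_{\mathcal E}$, define $\xi'$ likewise, and set $\kappa=\xi\cdot\xi'$ and $\Sigma=\mathbb E\xi\xi^\top$. By Cauchy–Schwarz, replacing $\varphi,\varphi'$ by $\xi,\xi'$ changes each quantity by at most $C\sqrt nK^{-10}$. Lemma 2.2(a) and (b) give

$$
|\xi|\le\zeta:=C\lambda^LV^{L/2}\le K,\qquad|\mathbb E\xi|\le K^{-10},\qquad0\preceq I-\Sigma\preceq CK^{-10}I.
$$

Applying Lemma 2.2(b) conditionally on $\xi'$ also gives

$$
\|\kappa\|_q\le C\lambda^{3L}(qV)^{L/2},\qquad q\ge2.\tag{8}
$$

**Expansion.** By Taylor's theorem, each truncated quantity equals

$$\sum_{r<R}\frac1{r!}\langle\nabla^rf(0),X_r\rangle$$

plus a remainder. In the three cases, $X_r$ is respectively

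$$2\,\mathbb E\xi^{\otimes r}\ \ (\text{with }X_0=0),\qquad r\,\mathbb E\xi^{\otimes r},\qquad\mathbb E[\kappa(\xi+\xi')^{\otimes r}].$$

Using $R!\ge(R/e)^R$, $R\ge V\lambda$ and (2), the remainder is at most

$$
(R+\sqrt n)\frac{(2\zeta)^R}{R!}\Big(\frac{\Lambda R}K\Big)^{R/2}
\le(R+K)\Big(\frac{4e^2\zeta^2\Lambda}{KR}\Big)^{R/2}\le(R+K)e^{-R}\le K^{-2}.
$$

**Orders $r\le2$.** Every term containing a factor $\mathbb E\xi$ has norm at most $C\zeta^3K^{-10}$. Apart from such terms, $X_0$ and $X_1$ vanish, and $X_2$ equals $2\Sigma$, $2\Sigma$ or $2\Sigma^2$. These orders therefore contribute $\Delta f(0)+O(K^{-7})$.

**Orders $3\le r<R$.** We claim that

$$
|X_r|\le2^r\|\kappa\|_{2r}^{r/2}.\tag{9}
$$

In the first two cases this follows from $|\mathbb E\xi^{\otimes r}|^2=\mathbb E\kappa^r$.

In the third case, $X_r$ is a sum of $2^r$ tensors. Up to a permutation of indices, each has the form $\mathbb E[\kappa\,\xi^{\otimes i}\otimes\xi'^{\otimes j}]$ with $i+j=r$. Expanding the squared norm with independent copies gives

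$$
\big|\mathbb E[\kappa\,\xi^{\otimes i}\otimes\xi'^{\otimes j}]\big|^2=\langle Y_i,Y_j\rangle,\qquad Y_i=\mathbb E[\kappa^i\xi\xi'^\top].
$$

Since $\Sigma\preceq I$, every matrix $Y$ satisfies $\mathbb E(\xi^\top Y\xi')^2\le|Y|^2$. Cauchy–Schwarz then gives $|Y_i|\le\|\kappa^i\|_2\le\|\kappa\|_{2r}^i$, which proves (9).

By (3), (8) and (9), the term of order $r$ is at most

$$
\Big(\frac{4e^2\Lambda\|\kappa\|_{2r}}{rK}\Big)^{r/2}\le\big(\eta\,r^{L/2-1}\big)^{r/2},\qquad\eta=\frac{C\lambda^{7L+6}V^{L/2}}K.
$$

For $r\le R$, assumption (2) gives

$$\eta\,r^{L/2-1}\le C\lambda^{8L+6}V^{L-1}/K\le1/4.$$

The sum of these terms is therefore at most

$$
\sum_{r\ge3}(\eta r^{L/2})^{3/2}2^{3-r}\le C\eta^{3/2}\le C\lambda^{(21L+18-20L^2)/2}\,\frac{\sqrt n}K\le C\lambda^{-10}\frac{\sqrt n}K.
$$

For large $V_0$, all the errors together are below $\sqrt n/(100K)$. $\square$

### 2.5 Analysis of the Number of Topics

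*Proof of Theorem 2.1.* Part (2) follows from Theorem 2.5, because by (1) the same random map takes $T_K$ and $T_{K+1}$ to their corpora.

Part (1) is the classical dimension argument for secant varieties. Let $\Phi_j(z_1,\dots,z_j)=j^{-1}\sum_k\phi(z_k)$ on $H^j$, and let $r_j\le j(V-1)$ be the maximal rank of its Jacobian. This rank is also the dimension of the Zariski closure of the image.

If $r_j<n$, then $r_{j+1}>r_j$. Otherwise, the column space at a point of maximal rank would contain the range of $\nabla\phi(z)$ for every $z$. A unit vector $u$ orthogonal to that space would make $u\cdot\phi$ constant, contradicting $\operatorname{Var}(u\cdot\phi(x))=1$.

Thus $r_j<r_K$ whenever $j<K\le n/(V-1)$. Some polynomial then vanishes on the image of $\Phi_j$ but not identically on the image of $\Phi_K$. Since the topics have a density, this polynomial is almost surely nonzero at $T_K$.

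Let $\mathcal Y_j$ be the compact set of possible values of $T_j$. Almost surely, $T_K$ lies in $\mathcal Y_K$ and has positive distance from $\mathcal Y_1,\dots,\mathcal Y_{K-1}$. The least $j$ with $\operatorname{dist}(\hat T,\mathcal Y_j)\le D^{-1/4}$ is therefore a consistent estimator. $\square$

We now turn to upper and lower bounds of the kind computed in [CHL15].

**Corollary 2.7.** *Let $V\ge V_0$, $K\ge V^{L-1}(\log V)^{21L^2}$ and $0<\delta<1$.*

*(1) For every $D\le\infty$ and every estimator, some $K'\in[K,2K]$ satisfies*

$$\mathbb P_{K'}(\hat K=K')\le3(\sqrt n/K)^{1/2}.$$

*(2) For every $D\le\infty$, suppose $[K_l,K_u]$ contains the true number of topics with probability at least $1-\delta$ whenever that number lies in $[K,2K]$. Then*

$$\mathbb P_K\Big(K_u-K_l\ge\Big\lfloor\frac K{8\sqrt n}\Big\rfloor\Big)\ge\frac34-2\delta.$$

*(3) For $D=\infty$, let $\tilde K=n/|T_K|^2$. With probability at least $1-\delta$,*

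$$|K-\tilde K|\le\tilde K\sqrt{3/(n\delta)}.$$

*Proof.* The triangle inequality gives $\mathrm{TV}(\mathbb P_K,\mathbb P_{K+j})\le2j\sqrt n/K$.

For (1), take $j=\lfloor(K/\sqrt n)^{1/2}\rfloor$. Some $K'\in[K,K+j]$ has $\mathbb P_K(\hat K=K')\le1/(j+1)$. Passing to $\mathbb P_{K'}$ adds at most $2j\sqrt n/K$.

For (2), take $j=\lfloor K/(8\sqrt n)\rfloor$. Under $\mathbb P_K$, the interval misses $K$ with probability at most $\delta$, and misses $K+j$ with probability at most $\delta+1/4$.

For (3), split $|S_K|^2$ into its diagonal and off-diagonal terms, which are uncorrelated. The ratio $K/\tilde K=|S_K|^2/(Kn)$ has mean $1$. By Lemma 2.2(d) and (2), its variance is

$$
\frac{2(K-1)}{Kn}+\frac{\operatorname{Var}|\phi(x)|^2}{Kn^2}\le\frac3n.
$$

Chebyshev's inequality completes the proof. $\square$

Part (3) matches a statistic to its prior expectation, as is done in [CHL15] and, for tensor ranks, in [SKMU25]. It shows that the order of the gap in part (2) is optimal. For $L\ge3$ the transition is abrupt: within a polylogarithmic factor of $K=V^{L-1}$, the best possible gap rises from zero to at least order $V^{L/2-1}$.

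## 3 Discussion and Conclusions

The comparison of $T_K$ with $T_{K+1}$ used the prior only through Lemma 2.2. It therefore applies to other mixtures whose components satisfy that lemma.

### 3.1 Generalization

Consider an equal-weight mixture of $K$ Gaussians $\mathcal N(\mu_k,\sigma^2I_m)$ with independent centres $\mu_k\sim\mathcal N(0,\sigma_\mu^2I_m)$, where $\sigma$ and $\sigma_\mu$ are known. Let $\mathcal M_K$ list its exact moments of orders $1,\dots,L$, and put $n=\binom{m+L}L-1$.

**Theorem 3.1.** *Fix $L\ge2$ and let $m$ be sufficiently large.*

*(1) There is a function of $\mathcal M_K$ that equals $K$ almost surely for every $K\le n/m$.*

*(2) If $K\ge m^{L-1}(\log m)^{21L^2}$, then $\mathrm{TV}(\mathcal M_K,\mathcal M_{K+1})\le2\sqrt n/K$.*

*Proof.* Take $V=m$, $H=\mathbb R^m$ and $x=\mu/\sigma_\mu$. Convolution with a known Gaussian acts on moments by an invertible triangular map, so $\mathcal M_K$ is equivalent to $T_K$. Part (1) follows as before, now with $r_j\le jm$.

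For part (2), we verify Lemma 2.2 with $\mathcal E=\{|x|\le\lambda\sqrt m\}$, whose complement has probability at most $e^{-c\lambda^2}$. Property (a) follows as in Appendix A.1, with Hermite polynomials. Property (b) is the Gaussian moment inequality quoted in Lemma 2.4.

For (c), take $z=0$, $B=I$ and $y=x$. The Hermite expansion gives $1\le\mathbb E|\nabla P|^2\le L$. By Cauchy–Schwarz and the same moment inequality, $\mathcal E^c$ contributes at most $CK^{-10}$. Property (d) follows from (a) and the Gaussian Poincaré inequality. $\square$

For Gaussian vectors and $L=2$, Eldan's density calculation [Eld15] locates the threshold without logarithms. The new content of Theorem 3.1 is the case $L\ge3$.

### 3.2 Conclusion

Moments of order $L$ count random topics exactly until the topics have about as many parameters as the moments have entries. A polylogarithmic factor later, exact selection is impossible even with a known prior, unlimited data and unlimited computation. The range of $K$ covered by the second-moment method of [CHL15] is thus nearly the largest that the true second moment permits. Each further order multiplies that range by about $V$.

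The results have several limitations. They are asymptotic, and the large logarithmic factor has not been optimized. We do not know whether a constant can replace it. The two hypotheses share $\alpha_0$, so the theorem does not address a procedure that is told $\alpha_0/K$ instead. For documents longer than $L$, the lower bound concerns only their population moments up to order $L$. Finally, the estimator in Theorem 2.1(1) comes with no guarantee on running time.

## Appendix A: Estimates for the Dirichlet Distribution

We prove Lemma 2.2. Let $\gamma$ have independent $\mathrm{Gamma}(\beta,1)$ coordinates, and put $\tau=\sum_v\gamma_v/V$. We may take $x=\gamma/\tau$, and then $x$ and $\tau$ are independent. For large $V$, we have $\Pr(\beta/2\le\tau\le2\beta)\ge1/2$, and every fixed positive moment of $\tau$ is bounded above and below.

Let $\mathcal E=\{\max_vx_v\le\lambda^2\}$. On this event, $|x|^2\le\lambda^2\sum_vx_v=\lambda^2V$. By independence,

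$$
\Pr(\mathcal E^c)\le2V\Pr(\gamma_1>\beta\lambda^2/2)\le CVe^{-c\lambda^2}\le K^{-20}.
$$

Extend $P$ to a homogeneous polynomial of degree $L$ on $\mathbb R^V$. Then $P(\gamma)=\tau^LP(x)$, so $\|P(\gamma)\|_2\le C$.

### A.1 Pointwise Bounds

Let $\psi_0=1,\psi_1,\dots,\psi_L$ be the orthonormal polynomials of $\gamma_1$. Expand

$$P(z)=\sum_{\mathbf j}c_{\mathbf j}\prod_v\psi_{j_v}(z_v)$$

over multi-indices of total degree at most $L$. We have $\sum c_{\mathbf j}^2\le C$ and $\psi_j(u)^2\le C(1+u^2)^j$. Each product has at most $L$ nonconstant factors, so Cauchy–Schwarz gives

$$
P(z)^2\le C\sum_{\mathbf j}\prod_v(1+z_v^2)^{j_v}\le C(1+V+|z|^2)^L.
$$

Let $|z|\le\rho$, and let $u_1,u_2$ be unit vectors. The bivariate polynomial $P(z+\rho s_1u_1+\rho s_2u_2)$ has degree at most $L$ and is bounded by $C\rho^L$ on $[-1,1]^2$. Its coefficients are therefore at most $C\rho^L$ in absolute value. The coefficients of $1$, $s_1$ and $s_1s_2$ give (a).

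### A.2 Moment Bounds

If $q\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ [Rio09]. Write $P=P_0+\sum_{j=1}^L\psi_j(\gamma_V)P_j$, where $P_0,\dots,P_L$ do not involve $\gamma_V$. Then

$$\|P\|_q^2\le\|P_0\|_q^2+Lq\sum_{j=1}^L\|\psi_j\|_q^2\|P_j\|_q^2.$$

Induction on the number of variables yields

$$
\|P(\gamma)\|_q^2\le\sum_{\mathbf j}c_{\mathbf j}^2\prod_{v:\,j_v>0}Lq\,\|\psi_{j_v}(\gamma_1)\|_q^2.\tag{10}
$$

Taking $q=4$ gives $\|P(x)\|_4=\|P(\gamma)\|_4/\|\tau^L\|_4\le C$.

Now condition on $\mathcal E'=\{\max_v\gamma_v\le2\beta\lambda^2\}$, which has probability at least $1/2$. The coordinates remain independent, and the second moment of $P(\gamma)$ remains bounded. The moments of the truncated law converge to the Gamma moments as $\lambda\to\infty$, so its orthonormal polynomials of degree $j\le L$ have bounded coefficients. They are thus bounded by $C\lambda^{2j}$ on its support.

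Applying (10) to the truncated law gives $\|P(\gamma)1_{\mathcal E'}\|_q\le C\lambda^{2L}q^{L/2}$. Finally, the independence of $x$ and $\tau$ gives

$$
\mathbb E\big[|P(x)|^q1_{\mathcal E}\big]\le2(2/\beta)^{Lq}\,\mathbb E\big[|P(\gamma)|^q1_{\mathcal E'}\big].
$$

This proves (b).

### A.3 A Gaussian Component

For a polynomial $G$ on $H$, put

$$\mathcal D(G)=\sum_{v<v'}\mathbb E\big[x_vx_{v'}(\partial_vG-\partial_{v'}G)^2\big].$$

This is the Dirichlet form of the Jacobi operator on the simplex, whose eigenvalue on orthogonal polynomials of degree $j$ is $j(j-1+V\beta)$ [DX14]. Hence, if $\deg G\le j$,

$$
V\beta\operatorname{Var}G(x)\le\mathcal D(G)\le j(j-1+V\beta)\operatorname{Var}G(x).\tag{11}
$$

**Construction.** We split off a smooth component of the law, in the manner of Doeblin (see [BC16]). Choose a uniformly random matching of $\lfloor V/2\rfloor$ pairs of words. For a pair $e=(v,v')$, put $s_e=x_v+x_{v'}$ and $u_e=x_v/s_e$. Given the matching, the pair sums and any unmatched coordinate, the $u_e$ are independent $\mathrm{Beta}(\beta,\beta)$ variables.

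Let $\nu$ be $\mathcal N(1/2,\lambda^{-2})$ conditioned on $[1/4,3/4]$. Its density is at most $\lambda$, while the Beta density is at least some $c_0>0$ on that interval. With $p=c_0/\lambda$, we can therefore write

$$\mathrm{Beta}(\beta,\beta)=p\nu+(1-p)\nu'$$

for a probability measure $\nu'$.

Give each pair an independent standard Gaussian $y_e$, and independently call it *active* with probability $p$. For an inactive pair, draw $u_e$ from $\nu'$. For an active pair, set $u_e=1/2+y_e/\lambda$ if this lies in $[1/4,3/4]$, and otherwise draw $u_e$ afresh from $\nu$. The resulting $x$ has the correct law.

Let $z$ be obtained from $x$ by setting $u_e=1/2$ for all active pairs. Let column $e$ of $B$ be $s_e(\mathbf e_v-\mathbf e_{v'})/\lambda$ if $e$ is active, and zero otherwise. Then $(z,B)$ is independent of $y$, and

$$\Pr(x\ne z+By)\le Ve^{-\lambda^2/32}\le K^{-20}.$$

The columns of $B$ are orthogonal. Hence $\|B\|\le3\lambda$ on $\mathcal E$, and $\|B\|\le V$ always.

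**Gradient bound.** Fix $s_e$ and all coordinates outside $e$. Let $g_e(u)$ be the derivative of $P$ with respect to $u_e$, which is a polynomial of degree at most $L-1$. Then

$$
|B^\top\nabla P|^2=\lambda^{-2}\sum_{e\text{ active}}g_e(u_e)^2,\qquad
x_vx_{v'}(\partial_vP-\partial_{v'}P)^2=u_e(1-u_e)g_e(u_e)^2.
$$

For a polynomial $g$ of degree at most $L-1$, write $[g]^2=\mathbb E[u(1-u)g(u)^2]$, where $u\sim\mathrm{Beta}(\beta,\beta)$. All norms on this finite-dimensional space are equivalent, so $\int g^2\,\mathrm d\nu\le C[g]^2$. If $g(1/2+s)=\sum_jb_js^j$, then also

$$
\int g^2\,\mathrm d\nu\ge c\int_{-1}^1g(1/2+s/\lambda)^2\,\mathrm ds\ge c\sum_jb_j^2\lambda^{-2j}\ge c\lambda^{2-2L}[g]^2.
$$

A given pair is matched and active with probability of order $1/(V\lambda)$. Conditioning on this event changes only the law of $u_e$, which becomes $\nu$. By (11), the sum of $\mathbb E[g_e]^2$ over all pairs is $\mathcal D(P)$, which has order $V$. Therefore

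$$
c\lambda^{-2L-1}\le\mathbb E|B^\top\nabla P(x)|^2\le C\lambda^{-3}.
$$

Since $|x|\le V$, part (a) bounds the contribution of $\mathcal E^c$ by $CV^{2L}K^{-20}\le CK^{-16}$. This proves (c).

### A.4 Variance Calculation

Let $G=|\phi|^2$. By (a), $|\nabla G|\le2|\phi|\,\|\nabla\phi\|$ is at most $C(\lambda\sqrt V)^{2L-1}$ on $\mathcal E$, and at most $CV^{2L-1}$ always. For every vector $u$,

$$\sum_{v<v'}x_vx_{v'}(u_v-u_{v'})^2\le V\sum_vx_vu_v^2.$$

The left inequality in (11) now gives

$$
\operatorname{Var}G(x)\le\beta^{-1}\,\mathbb E\Big[\max_vx_v\,|\nabla G|^2\Big]\le C\lambda^{4L}V^{2L-1}+CV^{4L-1}K^{-20}.
$$

The last term is at most $CK^{-12}$, which proves (d). $\square$
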